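# Eliciting Distributions without Lotteries from an Expert of Unknown Risk Attitude

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an expert's utility for money is unknown, the standard way to obtain honest forecasts is to pay in lottery tickets. I ask what can be elicited exactly when the payment must be a bounded, deterministic function of the forecast and the outcome. For outcomes in $\mathbb R^d$ with an almost everywhere continuous density, the answer is the entire distribution: one rule with two prizes is strictly proper for every strictly increasing utility. If atoms are allowed on a fixed finite set and the possible distributions form a convex family, such a rule exists if and only if no two of them have proportional densities. For positive $\alpha$-Hölder densities on a cube, $0<\alpha\le1$, the payment can be a $\beta$-Hölder function of the outcome if and only if $\beta<\alpha$. For finite outcome spaces with unrestricted beliefs, I characterize the information that can be elicited and all the contracts that elicit it.

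## 1 Introduction

A principal hires an expert to forecast a random outcome, and pays him once the outcome is observed. A strictly proper scoring rule makes honesty his only best response, provided that he maximizes his expected payment (Savage, 1971). Lambert (2009) determines which partial information can be obtained in this way, and by which contracts. He deals with risk attitudes in a footnote: a known utility can be inverted, and an unknown one can be neutralized with lottery tickets. This paper asks what can be elicited when the utility is unknown and there are no tickets.

One expects the answer to be very little. A risk-averse expert hedges, and Schlag and van der Weele (2013) prove that no deterministic scheme elicits a probability or a mean under all risk preferences. I show that the answer depends on the outcome space.

When the outcome has an almost everywhere continuous density, the principal can elicit the full distribution. She posts a price for every event and gives the expert a budget. He buys one event, and wins a prize if it occurs. Whatever his utility, he buys the most likely event he can afford. For suitable prices, this single choice determines his density. The result is exact, even though the principal does not know the probability of any nontrivial event, and so cannot use one as a coin.

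I then identify the limits of the method. For convex families with finitely many atoms and regular densities, elicitation is possible precisely when the shape of the density determines the distribution. The payments must also be rougher than the densities, and I find the exact threshold for positive Hölder densities on a cube. Asking for less can be harder: among positive continuous densities on an interval, the full distribution can be elicited but the mean alone cannot.

Finally I return to Lambert's finite outcome spaces. There the payments for adjacent answers must differ by an exchange of two prizes. This yields a combinatorial test that replaces his power diagram criterion, and a description of the contracts as mixtures of bets.

Section 2 sets up the model. Section 3 treats continuous outcomes, and Section 4 finite outcome spaces. Section 5 reviews earlier work and Section 6 concludes. The proofs are in the appendix.

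## 2 The model

Following Lambert (2009), I call the principal Alice and the expert Bob. The outcome $\omega$ lies in a standard Borel space $\Omega$. Bob believes that it has distribution $p$. Alice knows only that $p$ belongs to a family $\mathcal P$.

### 2.1 Information sets

Alice's question is an *information set* $\mathcal S$: a collection of subsets of $\mathcal P$, called answers, that cover $\mathcal P$ and none of which contains another. An answer is correct when it contains $p$. To ask for the full distribution, Alice uses the singletons.

### 2.2 Compensation schemes

A *contract* is a bounded function $\Pi:\mathcal S\times\Omega\to\mathbb R$, measurable in $\omega$. If Bob answers $A$, he receives the security $\Pi(A)=\Pi(A,\cdot)$. He sends no other message, Alice does not randomize, and Bob has no other stake in the outcome.

The contract is *strictly proper for the utility $u$* if, for every $p\in\mathcal P$, the answers that maximize $\mathbb E_p[u(\Pi(A))]$ are exactly the correct ones. It is *risk-proof* if it is strictly proper for every strictly increasing $u$.

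The positive results provide risk-proof contracts. The negative results need only the utilities with constant absolute risk aversion,
$$u_a(x)=\frac{1-e^{-ax}}{a}\quad(a>0),\qquad u_0(x)=x .$$
A contract is *locally risk-proof* if it is strictly proper for all $u_a$ with $a$ in some interval of positive length.

### 2.3 Notation

The symbol $\|\cdot\|$ denotes the total variation norm of a measure or the $L^1$ norm of a function. A security $X$ *dominates* $Y$ under $p$ if $p[X>t]\ge p[Y>t]$ for all $t$. It does so *strictly* if, in addition, their laws differ. In that case $\mathbb E_p[u(X)]>\mathbb E_p[u(Y)]$ for every strictly increasing $u$.

## 3 Continuous outcomes

### 3.1 Contracts with two prizes

Fix a finite set $Z\subset\Omega$ and a nonatomic $\sigma$-finite measure $\lambda$. Suppose that every $p\in\mathcal P$ is the sum of a measure on $Z$ and a measure with density $f_p$ with respect to $\lambda$. I call $\mathcal P$ *regular* if one of the following holds.

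- **(R1)** $\Omega=\mathbb R^d$, $\lambda$ is Lebesgue measure, and every $f_p$ is continuous almost everywhere.
- **(R2)** The densities $f_p$ lie in a countable union of compact subsets of $L^1(\lambda)$.

The second condition covers densities that depend continuously, in $L^1$, on a parameter in an open subset of $\mathbb R^k$. It also covers the Sobolev classes of positive order on a cube. Two densities are *proportional* if they are linearly dependent in $L^1(\lambda)$.

**Theorem 3.1.** *Let $\mathcal P$ be regular, and let Alice ask for the full distribution.*

1. *If no two distinct members of $\mathcal P$ have proportional densities, there is a risk-proof contract whose only payments are $0$ and $1$.*
2. *If $\mathcal P$ is convex and two distinct members have proportional densities, no contract is locally risk-proof.*

The contract works as follows. Alice chooses a positive price function $h$, and lets Bob bet on any event $E$ of cost $\int_E h\,d\lambda\le1$. By the Neyman–Pearson lemma, he buys the outcomes at which $f_p/c$ exceeds $h$, for some threshold $c$. For ordinary prices this reveals only one level set. But Alice can make the graph of $h$ pass strictly between any two distinct positive multiples of admissible densities, on a set of positive measure. Two different beliefs then never select the same event.

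The second part rests on a stability property. Under a locally risk-proof contract, the law of Bob's truthful payment moves no faster in total variation than his belief. The payment at an atom therefore cannot vary continuously with the report, and cannot track the mass of that atom.

**Example 3.1.** Let $\mathcal P$ consist of all continuous densities on $\mathbb R$. Theorem 3.1 gives a risk-proof contract. Yet an event whose probability is the same throughout $\mathcal P$ must have an almost everywhere constant indicator. So no objective lottery can be built from the outcome.

**Example 3.2.** Alice asks for the distribution of tomorrow's rainfall, which has an atom at zero and a continuous density on $(0,\infty)$. If the chance of a dry day can vary freely while the distribution conditional on rain stays fixed, no risk-proof contract exists. Suppose instead that rainfall is $\max(Y,0)$, where $Y$ follows an unknown mixture of unit-variance normal laws. The density of $Y$ is analytic, so its shape on $(0,\infty)$ determines it. A risk-proof contract now exists.

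### 3.2 Contracts with continuous payments

The prices used in Theorem 3.1 are very irregular. The next lemma shows that some irregularity is unavoidable.

**Lemma 3.2.** *Let $0\le a<a'$. Suppose that $X$ is a best choice from a menu of bounded securities, for the belief $p$ and the utility $u_a$. Then $X$ is also a best choice for the utility $u_{a'}$ and the belief proportional to $e^{(a'-a)X}p$.*

Alice therefore cannot tell the first expert from a more risk-averse one who is more optimistic about $X$. Suppose that the tilted belief always belongs to $\mathcal P$. A contract that elicits the full distribution under both utilities must then make each $\Pi(p)$ constant $p$-almost everywhere. This is impossible if two members of $\mathcal P$ have the same null sets, since each constant would have to exceed the other.

Thus the family of all bounded measurable densities on $[0,1]$ has no risk-proof contract, and regularity cannot be dropped from Theorem 3.1. Likewise, the positive continuous densities on $[0,1]$ have no risk-proof contract with continuous securities. On the Hölder scale, this is the only obstruction.

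**Theorem 3.3.** *Let $\alpha,\beta\in(0,1]$, and let $\mathcal P$ consist of the strictly positive $\alpha$-Hölder densities on $[0,1]^d$. There is a risk-proof contract for the full distribution whose securities are all $\beta$-Hölder if and only if $\beta<\alpha$.*

*When $\beta<\alpha$, the contract can be chosen to pay in $[0,1]$ and to satisfy*
$$\mathbb E_p[\Pi(p)]-\mathbb E_p[\Pi(q)]\ \ge\ c\,\|p-q\|_\infty^{\kappa}.\tag{3.1}$$
*Here $\kappa$ depends only on $d,\alpha,\beta$, and $c>0$ also depends on a bound for the Hölder constants of $\log p$ and $\log q$.*

The contract has a closed form. Alice fixes a reference distribution $\mu$ with density $h$. She ranks the outcomes by the reported likelihood ratio, and pays the rank of the one that occurs:
$$\Pi(q,\omega)=\mu\left\{\omega':\ \frac{q(\omega')}{h(\omega')}\le\frac{q(\omega)}{h(\omega)}\right\}.\tag{3.2}$$
The truthful ranking maximizes the chance of exceeding every payment level at once. The difficulty is to ensure that no other report gives the same ranking. If $q$ does, then $q/p$ is a function of $p/h$. Alice takes $h$ to be rougher than every density at all small scales, which forces $q/p$ to be constant.

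Lambert's main concern is to spare Bob a full report. Without lotteries this can fail even for the simplest statistic.

**Proposition 3.4.** *Let $\mathcal P$ consist of the strictly positive continuous densities on $[0,1]$. No contract that asks only for the mean is strictly proper for two distinct utilities $u_a$ and $u_{a'}$.*

Alice can still learn the mean exactly, by asking for the density and integrating.

## 4 Finite outcome spaces

Now let $\Omega$ be finite and $\mathcal P=\Delta(\Omega)$. A set is *non-degenerate* if it has the dimension of the simplex. Two non-degenerate answers are *adjacent* if their intersection has codimension one.

A contract obeys the *exchange rule* if, for any adjacent answers $A$ and $B$, there are disjoint nonempty events $E,F$ and prizes $x>y$ such that:

- $p[E]\ge p[F]$ on $A$, and $p[E]\le p[F]$ on $B$;
- $\Pi(A)$ pays $x$ on $E$ and $y$ on $F$, while $\Pi(B)$ pays $y$ on $E$ and $x$ on $F$;
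- the two securities agree outside $E\cup F$.

**Theorem 4.1.** *For any information set $\mathcal S$ and contract $\Pi$, the following are equivalent.*

1. *$\Pi$ is risk-proof.*
2. *$\Pi$ is locally risk-proof.*
3. *$\mathcal S$ consists of finitely many non-degenerate closed convex polytopes with disjoint interiors, and $\Pi$ obeys the exchange rule.*

*In that case $\mathcal S$ has at most $|\Omega|!$ answers.*

On the boundary between two answers, Bob must be indifferent whatever his risk aversion. The two securities must therefore have the same law all along that boundary, and only an exchange of prizes achieves this. Conversely, each boundary crossed on the way from the truth to a lie moves a larger prize to a less likely event.

The theorem gives a finite test. First, each boundary must be of the form $p[E]=p[F]$, and it then determines $E$ and $F$. The exchange rule becomes a list of equalities and strict inequalities between the unknowns $\Pi(A,\omega)$. Merge the pairs $(A,\omega)$ that are linked by equalities, and draw an arrow from the lower to the higher prize in each inequality. Call the result the *prize graph*. An *upper set* is a set of vertices that no arrow leaves.

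**Corollary 4.2.** *Let $\mathcal S$ consist of finitely many non-degenerate closed convex polytopes with disjoint interiors. It admits a risk-proof contract if and only if every boundary between adjacent answers is of the form $p[E]=p[F]$ and the prize graph has no directed cycle or loop. The risk-proof contracts are then*
$$\Pi(A,\omega)=c+\sum_U c_U\,\mathbf 1\{(A,\omega)\in U\},$$
*where $U$ ranges over the upper sets, $c\in\mathbb R$, and every $c_U>0$.*

These bets take the place of the base contracts in Lambert's Theorem 4.3.

**Example 4.1.** Alice asks Bob to rank the outcomes by likelihood. She fixes decreasing prizes and pays the $i$-th if the outcome ranked $i$-th occurs. The exchange rule holds, so the bound $|\Omega|!$ is attained.

**Example 4.2.** Alice asks Bob to rank three logically independent events $E_1,E_2,E_3$. She can elicit this from a risk-neutral expert. Consider the answer $(1,2,3)$. Its boundary with $(2,1,3)$ requires a larger payment when only $E_1$ and $E_3$ occur than when only $E_2$ occurs. Its boundary with $(1,3,2)$ requires the opposite. No risk-proof contract exists.

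**Example 4.3.** Alice asks for a median of an outcome in $\{1,2,3\}$. One boundary requires the answer $2$ to pay more on $\{2,3\}$ than on $\{1\}$. The other requires it to pay more on $\{1,2\}$ than on $\{3\}$. No risk-proof contract exists.

## 5 Related literature

Winkler and Murphy (1970) and Kadane and Winkler (1988) showed how marginal utility distorts reported probabilities. Lemma 3.2 is a form of their observation that needs no first-order condition. The known exact remedies randomize the payment (Smith, 1961; Allen, 1987; Karni, 2009; Hossain and Okui, 2013).

The closest earlier result is the impossibility theorem of Schlag and van der Weele (2013) for probabilities and means. Theorem 4.1 extends it, on finite spaces, to a characterization for all information. Proposition 3.4 shows that it persists for the mean under continuous densities. Theorems 3.1 and 3.3 show that it does not extend to the full distribution. That a two-prize bet on the most likely event is insensitive to risk attitude is well known, and is used for instance by Schlag and Tremewan (2021).

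Two lines of work extract randomness from the outcome itself. Dvoretzky, Wald and Wolfowitz (1951) use Lyapunov's convexity theorem to eliminate randomization for finitely many nonatomic distributions, and hence for their mixtures. This requires events on whose probability all beliefs agree, which Example 3.1 lacks. Machina (2004) studies finely interleaved events whose probabilities agree asymptotically across smooth densities. The rough prices used here are in his spirit, but give exact incentives with one fixed contract.

The weak optimality of truthful reports in Section 3 is the lemma of Neyman and Pearson (1933). The same simultaneous optimality of level sets underlies the mass-volume curves of Clémençon and Thomas (2018), which identify a density up to an increasing transformation. The new step is to choose a reference measure that removes this ambiguity.

When $E$ and $F$ are single outcomes, the exchange rule is the edge condition for flag matroid polytopes in the Gelfand–Serganova theorem (see Borovik, Gelfand and White, 2003). The bound $|\Omega|!$ uses a counting argument of the Sperner type, as for the theorem of Meshalkin (1963).

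## 6 Summary and conclusions

Exact elicitation under unknown risk attitudes does not always require lotteries. For regular families of densities, a single deterministic bet elicits the whole distribution. In all the risk-proof contracts constructed here, a correct answer strictly dominates every incorrect one. They therefore also work for any expert who has probabilistic beliefs and strictly prefers dominating securities.

Lotteries remain useful when atoms have freely varying masses, when payments must be as smooth as the densities, and when Alice wants a short report such as the mean.

I have not settled the case of infinitely many atoms, nor the best smoothness of payments for densities smoother than Lipschitz. The impossibility theorems concern contracts that ask for the forecast alone, although Lemma 3.2 applies to any menu.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1

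I use two lemmas.

**Lemma A.1.** *Let $\Psi_1,\Psi_2,\dots$ be compact subsets of $L^1(\lambda)$ consisting of nonnegative, nonzero functions. There are disjoint events $D_k$ with $\int_{D_k}\psi\,d\lambda\ge 10^{-k}\|\psi\|/4$ for all $\psi\in\Psi_k$.*

*Proof.* Lyapunov's theorem states that a finite-dimensional nonatomic vector measure has convex range. So, given finitely many integrable functions, some event carries the fraction $10^{-k}$ of the integral of each. Norms are bounded away from zero on the compact set $\Psi_1\cup\dots\cup\Psi_k$. Applying the theorem to a fine enough net gives an event $C_k$ such that
$$\tfrac12\,10^{-k}\|\psi\|\le\int_{C_k}\psi\,d\lambda\le2\cdot10^{-k}\|\psi\|$$
on that whole set. Take $D_k=C_k\setminus\bigcup_{l>k}C_l$, and note that $\frac12-\frac29>\frac14$. ∎

**Lemma A.2.** *Let $\Pi$ be locally risk-proof on a convex family. Let $A$ be correct under $p_0$ and $B$ under $p_1$. The law of $\Pi(A)$ under $p_0$ and the law of $\Pi(B)$ under $p_1$ are at distance at most $\|p_1-p_0\|$.*

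*Proof.* Let $p_s=(1-s)p_0+sp_1$. Let $X_s$ be the security of an answer correct under $p_s$, with $X_0=\Pi(A)$ and $X_1=\Pi(B)$. Put
$$V_u(s)=\int u(X_s)\,dp_s,\qquad W_u(s)=\int u(X_s)\,d(p_1-p_0).$$
If $\Pi$ is strictly proper for $u$, then for $s<s'$,
$$(s'-s)W_u(s)\le V_u(s')-V_u(s)\le(s'-s)W_u(s').$$
Hence $W_u$ is nondecreasing and $V_u(1)-V_u(0)=\int_0^1W_u(s)\,ds$.

This identity is linear in $u$. It therefore holds on the span of the constants and the $u_a$, with $a$ in the given interval. If $J$ is a compact interval containing all payments, every $u$ in that span satisfies
$$|V_u(1)-V_u(0)|\le\|p_1-p_0\|\,\sup\nolimits_J|u|.$$
The span is dense in $C(J)$, because a signed measure that annihilates it has an entire Laplace transform vanishing on an interval. So the inequality holds on all of $C(J)$, which is the claim. ∎

*Proof of part 1.* Assume that $\mathcal P$ has at least two members, so that no $f_p$ is zero. Let $\mathcal C=\{tf_p:t\ge0,\ p\in\mathcal P\}$.

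*Step 1.* There are compact sets $\Psi_k$ as in Lemma A.1 with the following property. Whenever $f,g\in\mathcal C$ and $\lambda\{f<g\}>0$, some rational $r>0$ and some $\psi\in\bigcup_k\Psi_k$ satisfy $f<r<g$ almost everywhere on $\{\psi>0\}$.

Under (R1), there is a point at which $f<g$ and both functions are continuous. The indicators of boxes with rational corners, taken as singletons, therefore suffice.

Under (R2), take the nonzero functions of the form $\min\{(r-f)_+,(g-r)_+\}$. For each $r$ this expression is continuous in $(f,g)$ in $L^1$, and $\mathcal C$ lies in a countable union of compact sets of nonnegative functions. Intersecting the compact images with the sets $\{\|\psi\|\ge1/n\}$ gives the $\Psi_k$.

*Step 2.* Apply Lemma A.1 to a list in which each $\Psi_k$ appears once for every rational $r>0$, and once more. This gives disjoint events $D_{k,r}$ and $D_{k,*}$. Set $h=r$ on $D_{k,r}$.

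Compact sets are uniformly integrable, so $\lambda(D_{k,*}\cap\{\psi>0\})$ is bounded below on $\Psi_k$ by some $\eta_k>0$. Set $h=2/\eta_k$ on $D_{k,*}$, and $h=1$ wherever it is still undefined.

The measure $\mu=h\lambda$ is nonatomic and $\sigma$-finite. By Step 1:

(i) if $f,g\in\mathcal C$ and $\lambda\{f<g\}>0$, then $\lambda\{f<h<g\}>0$;

(ii) $\mu\{f_p>0\}\ge2$ for every $p$, as seen from the pair $(0,f_p)$.

*Step 3.* For $c>0$ we have $\mu\{f_p>ch\}\le1/c$. Together with (ii), this shows that $c_p=\inf\{c>0:\mu\{f_p>ch\}\le1\}$ is positive and finite, and that
$$\mu\{f_p>c_ph\}\le1\le\mu\{f_p\ge c_ph\}.$$
Choose an event $E_p$ between these two sets with $\mu(E_p)=1$, and remove from it the null set $Z$. Define $\Pi(p)=\mathbf 1_{E_p}$.

Since $\mu(E_p)=\mu(E_q)$,
$$p[E_p]-p[E_q]=\int(f_p-c_ph)(\mathbf 1_{E_p}-\mathbf 1_{E_q})\,d\lambda,$$
and the integrand is nonnegative. Suppose that the integral vanishes. Then, almost everywhere, $f_p/c_p\ge h$ on $E_q$ and $f_p/c_p\le h$ off $E_q$. The same holds for $f_q/c_q$ by construction. So $h$ lies strictly between these two functions only on a null set. By (i) they are equal almost everywhere, and the hypothesis gives $p=q$.

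Every false report thus has a strictly smaller chance of winning, and $\Pi$ is risk-proof. ∎

*Proof of part 2.* Let $p_0\ne p_1$ have proportional densities, and suppose that $\Pi$ is locally risk-proof. The mixtures $p_s$, $0<s<1$, have positive multiples $m_s$ that all agree outside $Z$. They also all charge the same subset $Z'$ of $Z$.

For $s$ near $1/2$ and $z\in Z'$, we have $p_s[z]>\|p_s-p_{1/2}\|$. The law of $\Pi(p_s)$ under $p_s$ has an atom of mass at least $p_s[z]$ at $\Pi(p_s,z)$. By Lemma A.2, this payment is also an atom of the law of $\Pi(p_{1/2})$ under $p_{1/2}$.

That law has at most countably many atoms, and $Z'$ is finite. Hence $\Pi(p_s)$ and $\Pi(p_{s'})$ agree on $Z'$ for some $s\ne s'$. Let $g=u(\Pi(p_s))-u(\Pi(p_{s'}))$, where $\Pi$ is strictly proper for $u$. Then $\int g\,dm_s>0>\int g\,dm_{s'}$. But $g$ vanishes on $Z'$, and the two measures agree elsewhere, a contradiction. ∎

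### A.2 Proof of Lemma 3.2

For all real $x,y$,
$$e^{(a'-a)x}\big(u_{a'}(y)-u_{a'}(x)\big)=\int_x^y e^{(a'-a)(x-t)}e^{-at}\,dt\le u_a(y)-u_a(x).$$
Indeed, the first factor of the integrand is at most $1$ when $y>x$ and at least $1$ when $y<x$. Substitute $X$ for $x$ and any other security of the menu for $y$. The right side then has nonpositive expectation under $p$, and so does the left. ∎

### A.3 Proof of Theorem 3.3

*Only if part.* Suppose that $\beta\ge\alpha$. Then $pe^{\Pi(p)}$, once normalized, belongs to $\mathcal P$. By Lemma 3.2 with $a=0$ and $a'=1$, reporting $p$ is optimal for $u_1$ under this belief. Strict properness makes the belief equal to $p$, so $\Pi(p)$ is constant. This holds for every $p$, which contradicts strict properness.

*If part.* Suppose that $\beta<\alpha$.

*Step 1: the reference distribution.* Choose an integer $M$ and an odd integer $K\ge3$ such that $b=MK$ satisfies
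$$4b^\beta\le M<b^\alpha .$$
This is possible for large $M$, since $1/\beta>1/\alpha\ge1$. Define $\gamma\in(\beta,\alpha)$ by $M=b^\gamma$.

Let $\zeta:[0,1]\to[0,1]$ be the zigzag that starts at $0$ and traverses $[0,1]$ a total of $K$ times at constant speed, ending at $1$. Start from the identity function. At stage $n=0,1,\dots$, replace the affine piece on each interval $[jb^{-n},(j+1)b^{-n}]$ by the affine copy of $\zeta$ with the same endpoints. These functions converge uniformly to a continuous function $w$ with two properties:

- $w$ maps each such interval, said to be of generation $n$, onto an interval of length $M^{-n}$;
- if that image is cut into $M$ equal closed bands, each band is the image of exactly $K$ of the $b$ subintervals of generation $n+1$.

In particular $w$ is $\gamma$-Hölder. Let $\mu$ be the distribution with density proportional to $e^{-w(\omega_1)}$, and put
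$$z_q(\omega)=\log q(\omega)+w(\omega_1),\qquad F_q(t)=\mu\{z_q\le t\}.$$
The contract (3.2) is $\Pi(q)=F_q(z_q)$.

Below, the positive constants $c,C,n_0,n_1$ depend only on $d,\alpha,\beta$ and a bound for the Hölder constants of $\log p$ and $\log q$. These logarithms vanish somewhere, so they are bounded by such a constant.

*Step 2: regularity.* Let $J$ be an interval of length $M^{-N}$, and fix $\omega_2,\dots,\omega_d$. As $b^\alpha>M$, for $n\ge n_0$ the oscillation of $\log q$ on an interval of generation $n-1$ is at most $M^{-n}$.

If also $n\le N$, the condition $z_q\in J$ confines $w$, on that interval, to a window of length $2M^{-n}$. The window meets at most four bands. So at most a fraction $4/M\le b^{-\beta}$ of the subintervals meet $\{z_q\in J\}$. Iterating, and then integrating over the other coordinates, gives $\mu\{z_q\in J\}\le Cb^{-\beta N}$. Therefore
$$|F_q(t')-F_q(t)|\le C|t'-t|^{\beta/\gamma}.\tag{A.1}$$
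As $z_q$ is $\gamma$-Hölder, $\Pi(q)$ is $\beta$-Hölder. As $F_q$ is continuous, $\Pi(q)$ is uniform on $[0,1]$ under $\mu$.

If $t<t'$ lie in the range of $z_q$, their midpoint is attained. The points of the cube within $c(t'-t)^{1/\gamma}$ of a point that attains it are mapped into $(t,t')$. So
$$F_q(t')-F_q(t)\ge c\,(t'-t)^{d/\gamma}.\tag{A.2}$$

*Step 3: dominance.* Write $X=\Pi(p)$, $Y=\Pi(q)$ and $\delta=\|X-Y\|_\infty$. The ratio $dp/d\mu$ is proportional to $e^{z_p}$. By (A.2) it equals $\ell(X)$ for an increasing function $\ell$. By (A.1), $|\ell(x)-\ell(t)|\ge c|x-t|^{\gamma/\beta}$.

Since $X$ and $Y$ have the same law under $\mu$, for $0\le t\le1$,
$$p[X>t]-p[Y>t]=\int\big(\ell(X)-\ell(t)\big)\big(\mathbf 1\{X>t\}-\mathbf 1\{Y>t\}\big)\,d\mu .$$
The integrand is nonnegative, so $X$ dominates $Y$ under $p$. Integrating over $t$, and using that $X-Y$ is $\beta$-Hölder,
$$\mathbb E_p[X-Y]\ge c\int|X-Y|^{1+\gamma/\beta}\,d\mu\ge c\,\delta^{\,1+(\gamma+d)/\beta}.\tag{A.3}$$

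*Step 4: identification.* Let $r=z_q-z_p=\log(q/p)$. If $z_p(\omega)=z_p(\omega')$, then $|Y(\omega)-Y(\omega')|\le2\delta$. By (A.2),
$$|r(\omega)-r(\omega')|\le C\delta^{\gamma/d}.\tag{A.4}$$

Cut the cube into closed subcubes of side $b^{-n}$. On each, $r$ oscillates by at most $Cb^{-\alpha n}$. For $n\ge n_1$, the image of each under $z_p$ is an interval of length at least $M^{-n}/2$.

Choose a minimal subfamily of these intervals that covers the range of $z_p$. No point lies in three of them, so there are at most $CM^n$. Consecutive intervals intersect, so (A.4) links the values of $r$ on the corresponding subcubes. It also links every point of the cube to one of the chosen subcubes. Hence
$$\max r-\min r\le CM^n\big(b^{-\alpha n}+\delta^{\gamma/d}\big).$$

Take the least $n\ge n_1$ with $b^{-\alpha n}\le\delta^{\gamma/d}$, or let $n\to\infty$ if $\delta=0$. Since $r$ vanishes somewhere, we obtain
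$$\|p-q\|_\infty\le C\,\delta^{(\gamma/d)(1-\gamma/\alpha)}.$$
With (A.3) this proves (3.1). In particular the dominance is strict when $q\ne p$, and the contract is risk-proof. ∎

### A.4 Proof of Proposition 3.4

Suppose that $\Pi$ is such a contract, with $a<a'$. Let $\mathcal Q$ be the set of measurable densities that are bounded and bounded away from zero. A member of $\mathcal Q$ with mean $m$ is an $L^1$ limit of members of $\mathcal P$ with mean $m$. So $X=\Pi(m)$ is optimal, for both utilities, under every $p\in\mathcal Q$ with mean $m$.

Fix such a $p$. Let $\tilde p\in\mathcal Q$ be proportional to $e^{(a'-a)X}p$, and let $m'$ be its mean. By Lemma 3.2, $X$ is optimal for $u_{a'}$ under $\tilde p$.

Write $\tilde p=\varepsilon q+(1-\varepsilon)q'$, where $\varepsilon>0$ is small and $q\in\mathcal P$ and $q'\in\mathcal Q$ both have mean $m'$. The security $\Pi(m')$ is optimal under both $q$ and $q'$, so $X$ must be too. Strict properness at $q$ gives $m'=m$.

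Thus $\int(\omega-m)e^{(a'-a)X}p\,d\omega=0$ for every $p\in\mathcal Q$ with mean $m$. Perturbing $p$ shows that $(\omega-m)e^{(a'-a)X}$ annihilates every bounded function that $\omega-m$ annihilates. It is therefore a multiple of $\omega-m$, and $X$ is constant almost everywhere. This holds for every $m$, which contradicts strict properness. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

Clearly 1 implies 2. Steps 1 to 4 show that 2 implies 3 and the bound. Step 5 shows that 3 implies 1.

*Step 1.* By strict properness, each answer is the closed convex set on which its security is optimal. Distinct answers have distinct securities, and hence disjoint interiors.

Let $p$ have full support, and let $A\ni p$. For $q$ near $p$ we have $\min_\omega q[\omega]>\|q-p\|$. By Lemma A.2, any answer correct under $q$ pays only prizes that $\Pi(A)$ pays. So finitely many answers meet a neighborhood of $p$. It follows that the non-degenerate answers cover the interior of the simplex, and are locally finite there.

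*Step 2.* Let $A,B$ be adjacent. Let $n$ be normal to the linear span of $A\cap B$, oriented towards $A$. For every $a$ in the given interval, there is $c_a>0$ such that
$$u_a(\Pi(A,\omega))-u_a(\Pi(B,\omega))=c_a\,n[\omega]\quad\text{for all }\omega .$$
The securities thus agree where $n[\omega]=0$.

For the other outcomes, the signed measures $(\delta_{\Pi(A,\omega)}-\delta_{\Pi(B,\omega)})/n[\omega]$ give the same integral to each $u_a$ and to the constants. They are therefore equal, as in the proof of Lemma A.2. Hence $n$ is proportional to $\mathbf 1_E-\mathbf 1_F$, where $E=\{n>0\}$ and $F=\{n<0\}$, and the same two prizes are exchanged on $E$ and $F$. Both events are nonempty because $A$ and $B$ are non-degenerate. This is the exchange rule.

*Step 3.* Let $p$ have full support, and let $B$ be a non-degenerate answer with $p\notin B$. Choose $q$ in the interior of $B$ such that:

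- $q$ lies on no hyperplane that separates adjacent answers;
- the segment $(p,q]$ meets no intersection of two non-degenerate answers that has codimension at least two.

Almost every $q$ has these properties. The segment passes through answers $A_0\ni p,A_1,\dots,A_k=B$, with $k\ge1$ and consecutive answers adjacent. It crosses each boundary transversally, at a point other than $p$.

So $p$ lies strictly on the side of $A_i$ of the hyperplane between $A_i$ and $A_{i+1}$. By the exchange rule, $\Pi(A_i)$ strictly dominates $\Pi(A_{i+1})$ under $p$. Hence $\Pi(A_0)$ strictly dominates $\Pi(B)$. If $p$ is interior to an answer $A$, then $A_0=A$.

*Step 4.* Assign to each non-degenerate answer an ordering of $\Omega$ along which its security is nonincreasing. Suppose that $A$ and $B$ receive the same ordering. For each $t$, the events $\{\Pi(A)>t\}$ and $\{\Pi(B)>t\}$ are then nested. A strict inclusion would contradict Step 3 at an interior point of $A$ or of $B$. So $\Pi(A)=\Pi(B)$ and $A=B$.

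There are thus at most $|\Omega|!$ non-degenerate answers. Being closed, they cover the simplex.

Let $C$ be any answer, and let $A$ be a non-degenerate answer that contains a relative interior point of $C$. Bob's gain from answering $A$ rather than $C$ is linear in $p$. It is nonpositive on $C$ and zero at that point, so it vanishes on $C$. Hence $C\subseteq A$, and $C=A$ by the definition of an information set. So $\mathcal S$ is finite and its answers are non-degenerate polytopes.

*Step 5.* Assume statement 3. Since $\mathcal S$ is finite, the argument of Step 3 applies at every $p$ in the simplex. Every incorrect answer is therefore strictly dominated. Moreover $\Pi(A)$ dominates every other security of the contract on the interior of $A$, and by continuity on all of $A$. For every strictly increasing utility, the optimal answers are thus exactly the correct ones. ∎

### B.2 Proof of Corollary 4.2

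By Theorem 4.1, the boundaries must have the stated form. The risk-proof contracts are then the functions on the prize graph that increase strictly along every arrow. Such a function exists if and only if the graph has no directed cycle or loop.

In that case, for each arrow, the vertices reachable from its head (the head included) form an upper set that excludes its tail. So every combination of the stated form increases strictly along every arrow.

Conversely, let $\Pi$ do so. For small $\varepsilon>0$, the function $\Pi-\varepsilon\sum_U\mathbf 1_U$ is still nondecreasing along arrows. It is a constant plus a nonnegative combination of the indicators of its upper level sets, which are upper sets. This gives the representation. ∎
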